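\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\numberwithin{equation}{section}

\newcommand{\p}{\mathbf{p}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\ph}{\mathbf{\hat{p}}}
\newcommand{\dmax}{d_{\max}}

\begin{document}

\title{Convergence Rates of the Cocktail Algorithm for Mixture Proportions and for Nonparametric ML Estimation with Censored Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cocktail algorithm (Yu 2010) maximizes a mixture log-likelihood by combining a vertex direction step, a sweep of nearest neighbor exchanges, and an EM step. Its limit points are known to be global maxima. We determine how fast it converges. For arbitrary component densities the iterates converge and the log-likelihood error after $t$ iterations is $O(t^{-2})$. An example with four components shows that this order is exact. For univariate censored data convergence is always geometric: with $n$ observations, accuracy $\epsilon$ is reached from the uniform start in $O(n^3\log(1/\epsilon)+n^4\log n)$ iterations, with an absolute constant and no regularity condition. If each sweep is followed by one in the opposite direction, convergence is geometric for every mixture, and the bound for censored data becomes $O(n^2\log(1/\epsilon)+n^3\log n)$. The term $n^2\log(1/\epsilon)$ cannot be improved. It is also the exact worst-case order, as $\epsilon\to0$, of the original algorithm on nondegenerate data.
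\end{abstract}

\noindent
{\it Keywords:} cocktail algorithm; EM; error bound; interval censoring; iteration complexity; linear convergence; NPMLE; vertex direction method.

\section{Introduction}
Maximum likelihood estimation of the proportions of $m$ known mixture components from $n$ observations is a concave problem on a simplex. An important case is the nonparametric MLE (NPMLE) of a distribution function from censored data, for which the available methods include EM (Turnbull 1976), vertex exchange (B\"{o}hning et al.\ 1996), the iterative convex minorant algorithm (Jongbloed 1998), and its hybrid with EM (Wellner and Zhan 1997). Yu (2010) proposed the cocktail algorithm, showed that one iteration costs $O(n)$ operations for censored data, and found it very fast in simulations. His Theorem~1 states that every limit point of the iterates maximizes the likelihood. It gives no rate, and it leaves open whether the iterates converge when the maximizer is not unique.

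Rates have since been obtained for related methods. EM, whose iterates were shown to converge by Csisz\'{a}r and Tusn\'{a}dy (1984), has error at most $n\log m/(t+1)$ from the uniform start (see Zhao 2022). The vertex direction, or Frank--Wolfe, method has error of order $n^2/t$ after an initial stage (Zhao and Freund 2023). The closest geometric rate is that of Zhao (2023) for the away-step Frank--Wolfe method. It applies to every mixture, with constants that depend on the facial geometry of the instance. Lee and Yun (2026) prove a geometric rate, in terms of smoothness and growth constants, for a cyclic exchange method in which every pair contains a reference coordinate kept away from zero. Neither of these two results covers nearest neighbor exchanges, and we shall see that the corresponding statement for the cocktail algorithm is false. For censored data we know of no earlier geometric rate, for EM-type, exchange or convex minorant algorithms, whose constant is bounded by a polynomial in $n$ alone.

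This paper has three results. First, for every mixture the cocktail iterates converge and the error is $O(t^{-2})$, which is the exact order in general. The obstacle to a geometric rate is a component that is emptied and slightly refilled in each sweep, and so blocks the passage of mass. Adding a backward sweep removes it. Secondly, for censored data the original algorithm always converges geometrically, and needs $O(n^3)$ iterations per digit of accuracy after an initial stage of polynomial length. This number falls to $O(n^2)$ for the two-way version, and asymptotically for the original algorithm on nondegenerate data. Thirdly, there are nondegenerate data on which both versions need at least a constant times $n^2$ iterations per digit. Two standard ideas are used throughout: combining per-step gains with an error bound (Luo and Tseng 1993), and charging the removal of support points to earlier insertions (as in Lacoste-Julien and Jaggi 2015).

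Section~2 describes the algorithm and bounds the gain of each step. Section~3 treats general mixtures. Section~4 gives the upper and lower bounds for censored data, and Section~5 discusses what remains open. Two estimates needed for the lower bound are proved in the appendix.

\section{The Cocktail Algorithm and Its Steps}
Let $(f_{ij})$ be a nonnegative $n\times m$ matrix with no zero row. For a probability vector $\p$ put
$$\eta_i=\sum_{j=1}^m f_{ij}p_j,\qquad l(\p)=\sum_{i=1}^n\log\eta_i,\qquad d_j=\sum_{i=1}^n\frac{f_{ij}}{\eta_i},\qquad \dmax=\max_j d_j,$$
and let $\Theta=\{\p:\ l(\p)>-\infty\}$. Note that $\sum_jp_jd_j=n$. The error is $\Delta(\p)=\max_\Theta l-l(\p)$. By concavity, for any MLE $\ph$,
\begin{equation}\label{concave}
\Delta(\p)\leq\sum_j(d_j-n)(\hat p_j-p_j)\leq\dmax-n.
\end{equation}
All MLEs give the same values $\hat\eta_i$ and $\hat d_j$. The slacks $\sigma_j=n-\hat d_j$ are nonnegative, and vanish when $\hat p_j>0$ (Lindsay 1983). Write $u_i=\eta_i/\hat\eta_i-1$ and $\omega(u)=u-\log(1+u)$. Since $\sum_iu_i=-\sum_j\sigma_jp_j$,
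\begin{equation}\label{identity}
\Delta(\p)=\sum_i\omega(u_i)+\sum_j\sigma_jp_j.
\end{equation}
The letters $C$ and $c$ denote positive absolute constants, and $K$ denotes a constant that may depend on $(f_{ij})$. Their values may change from line to line. We write $x^\pm=\max\{\pm x,0\}$, and $\e_j$ for the $j$th unit vector.

\subsection{The Algorithm}
A {\it line step} replaces $\p$ by $\p+\delta\mathbf{h}$, with $\delta$ in an interval $I$. There are two kinds. The vertex direction (VDM) step of Fedorov (1972) has $\mathbf{h}=\e_k-\p$ and $I=[0,1]$, where $d_k=\dmax$. The exchange of $(j,j')$ has $\mathbf{h}=\e_j-\e_{j'}$ and $I=[-p_j,p_{j'}]$. In both cases $\eta_i$ is multiplied by $1+\delta w_i$, where $w_i=\sum_jf_{ij}h_j/\eta_i$. Put $A_\pm=\sum_iw_i^\pm$ and $B_\pm=\max_iw_i^\pm$. The step length is the point of $I$ nearest to
\begin{equation}\label{step}
\delta^*=\frac{A_+-A_-}{A_+B_-+A_-B_+}.
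\end{equation}
This is the two-component squeezed EM step of Yu (2010, Section~2.3), in whose notation $p_1+\beta_1=1/B_+$, $p_2+\beta_2=1/B_-$, $S_1=A_+/B_+$ and $S_2=A_-/B_-$. If exactly one of $A_\pm$ is zero then $\delta^*=\pm\infty$, with the sign of the numerator. If both are zero then $\delta^*=0$. The step is {\it truncated} if $\delta^*\notin I$.

A {\it forward sweep} lists the current support as $j_1<\cdots<j_{q+1}$ and exchanges $(j_k,j_{k+1})$ for $k=1,\ldots,q$. A {\it backward sweep} does the same with the support listed in decreasing order.

\paragraph{\it Cocktail Algorithm}
\begin{description}
\item[1] Apply a VDM step to $\p^{(t)}$.
\item[2] Apply a forward sweep, and call the result $\rr=\rr^{(t)}$.
\item[3] Apply an EM step: $p_j^{(t+1)}=r_jd_j(\rr)/n$.
\end{description}

The {\it two-way algorithm} differs only in Step~2, which consists of a forward sweep and then a backward sweep, as in the symmetric Gauss--Seidel method. Ties in Step~1 may be broken arbitrarily, except that among identical columns of $(f_{ij})$ the same one is always taken. This convention is needed only when we use the convergence of $\p^{(t)}$ in Theorem~\ref{general}.

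The {\it gain} of a step is the increase in $l$. We write $\Delta_t=\Delta(\p^{(t)})$, and $\pi_t=\Delta_t-\Delta_{t+1}$ for the gain of iteration $t$. We say that $j_k$ {\it exits} in a sweep if the exchange of $(j_k,j_{k+1})$ has $\delta^*<-p_{j_k}$. The index $j_k$ then has mass zero until a VDM step selects it. Truncation at the other end of $I$ empties $j_{k+1}$, but need not remove it from the support, since the next exchange may refill it.

\subsection{The Gain of a Single Step}
\begin{lemma}\label{gain}
All steps have nonnegative gain. Let $\gamma$ be the gain of a step from $\p$, and in (a)--(c) assume $\gamma\leq1$.
\begin{description}
\item[(a)] For a line step, $\sum_i(\delta w_i)^2\leq C\gamma$ and $1+\delta w_i\geq c$ for all $i$.
\item[(b)] If a line step is not truncated, then $|A_+-A_-|\leq C(A_++A_-)\sqrt\gamma$. If $j$ does not exit in the exchange of $(j,j')$, then $d_j-d_{j'}=A_+-A_-\geq-C(A_++A_-)\sqrt\gamma$.
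\item[(c)] For a VDM step, $\dmax-n\leq Cn\sqrt\gamma$.
\item[(d)] For an EM step, $\sum_jp_j(d_j-n)^2\leq4\dmax\gamma$.
\end{description}
\end{lemma}
\begin{proof}
For a line step we may assume by symmetry that $A_+>A_-$, so that $0\leq\delta\leq\delta^*$. Terms involving $B_-$ are omitted if $B_-=0$. Otherwise $B_-\delta^*<1$. Concavity of the logarithm gives
$$\gamma\geq Q(\delta)=\frac{A_+}{B_+}\log(1+B_+\delta)+\frac{A_-}{B_-}\log(1-B_-\delta).$$
The function $Q$ increases up to $\delta^*$. Hence, with $\psi(z)=\log(1+z)-z/(1+z)\geq0$,
$$\gamma\geq Q(\delta)-\delta Q'(\delta)=\frac{A_+}{B_+}\psi(B_+\delta)+\frac{A_-}{B_-}\psi(-B_-\delta)\geq0.$$
Both coefficients are at least one. The set $\{\psi\leq1\}$ is a compact subinterval of $(-1,\infty)$, on which $\psi(z)\geq cz^2$. Since $\sum_iw_i^2\leq A_+B_++A_-B_-$, we obtain (a).

If $\delta=\delta^*$, then (\ref{step}) and (a) give the first part of (b). If the exchange is truncated and $j$ does not exit, then $\delta^*>0$ and $A_+>A_-$. This gives the second part.

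In a VDM step $A_+-A_-=\dmax-n$, and $A_-\leq n$ because $w_i\geq-1$. If the step is not truncated, then $Q'(\delta)=0$ reads $A_+(1-B_-\delta)=A_-(1+B_+\delta)$. So $A_+\leq Cn$ by (a), and (c) follows from (b). If it is truncated, then $\delta=1$ and $\sum_iw_i\leq C\sqrt{n\gamma}$ by (a).

For an EM step, Jensen's inequality and the Hellinger lower bound for the Kullback--Leibler divergence give
$$\gamma\geq\sum_jp_jd_j\log(d_j/n)\geq\sum_jp_j(\sqrt{d_j}-\sqrt n)^2.$$
Now use $(\sqrt{d_j}+\sqrt n)^2\leq4\dmax$.
\end{proof}

At most $\Delta_0$ iterations have $\pi_t>1$. In all others, (\ref{concave}) and Lemma~\ref{gain}(c) give $1/\Delta_{t+1}-1/\Delta_t\geq\pi_t/\Delta_t^2\geq c/n^2$. Both algorithms therefore satisfy
\begin{equation}\label{early}
\Delta_t\leq\frac{Cn^2}{t-\Delta_0},\qquad t>\Delta_0.
\end{equation}
This is the order found by Zhao and Freund (2023) for the Frank--Wolfe method. We use it only to reach a level set near the maximum.

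\section{Convergence Rates for General Mixtures}
\subsection{The Convergence Theorem}
We say that convergence is {\it geometric} if $\limsup_t\Delta_t^{1/t}<1$.

\begin{theorem}\label{general}
Let $(f_{ij})$ and $\p^{(0)}\in\Theta$ be arbitrary.
\begin{description}
\item[(a)] For both algorithms, $\Delta_t=O(t^{-2})$ and $\p^{(t)}$ converges to an MLE $\p^\infty$.
\item[(b)] The cocktail algorithm converges geometrically if $p^\infty_{j^*}>0$, where $j^*$ is the largest index with $\hat d_{j^*}=n$.
\item[(c)] The two-way algorithm always converges geometrically.
\end{description}
\end{theorem}
\begin{proof}
By (\ref{early}) we may assume $\Delta_0\leq1$. On the compact set $\{\Delta\leq1\}$ the $\eta_i$ are bounded away from zero and infinity. By Lemma~\ref{gain}, a step of gain $\gamma$ thus changes each $\eta_i$ and each $d_j$ by at most $K\sqrt\gamma$. An iteration has at most $2m$ steps, so at $\rr=\rr^{(t)}$
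\begin{equation}\label{residual}
\dmax-n\leq K\sqrt{\pi_t},\qquad\sum_jr_j(d_j-n)^2\leq K\pi_t.
\end{equation}
Hoffman's (1952) theorem bounds the distance from a point to a nonempty polyhedron by a constant times the largest violation of its defining constraints. The MLEs form the polyhedron of probability vectors with $\eta=\hat\eta$, and $\|\eta-\hat\eta\|^2\leq K\Delta$ by (\ref{identity}). Hence some MLE has $\|\rr-\ph\|_1\leq K\sqrt{\Delta(\rr)}$, and (\ref{concave}) gives
\begin{equation}\label{basic}
\Delta(\rr)\leq K\sqrt{\pi_t\Delta(\rr)}+\sum_j(n-d_j)^+(r_j-\hat p_j)^+.
\end{equation}

(a) We have $(r_j-\hat p_j)^+\leq(r_j|r_j-\hat p_j|)^{1/2}$. By Cauchy--Schwarz and (\ref{residual}), the last sum is at most $K\pi_t^{1/2}\Delta(\rr)^{1/4}$. So $\Delta(\rr)\leq K\pi_t^{2/3}$, and $\Delta_t\leq\Delta(\rr)+\pi_t\leq K\pi_t^{2/3}$. It follows that
$$\Delta_{t+1}^{-1/2}-\Delta_t^{-1/2}\geq\tfrac12\pi_t\Delta_t^{-3/2}\geq1/K,$$
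which proves $\Delta_t=O(t^{-2})$. Also $\sum_{T\leq t<2T}\sqrt{\pi_t}\leq\sqrt{T\Delta_T}=O(T^{-1/2})$, so $\sum_t\sqrt{\pi_t}<\infty$.

By Lemma~\ref{gain}, every EM step and every exchange moves $\p$ by at most $K\sqrt\gamma$. (An exchange between identical columns does not move it.) For large $t$ the same holds for a VDM step toward a column different from $\hat\eta$, since $\max_i|w_i|$ is then bounded away from zero. These moves have finite total length.

It remains to consider VDM steps toward a column $k$ equal to $\hat\eta$. By the convention on ties there is at most one such $k$. Here $w_i=\hat\eta_i/\eta_i-1\to0$ and $\sum_iw_i/(1+w_i)=n-\sum_jp_j\hat d_j\geq0$. Thus for large $t$
$$A_+-A_-\geq\sum_i\frac{w_i^2}{1+w_i}\geq\tfrac12\max_iw_i^2,$$
while the denominator in (\ref{step}) is at most $n\max_iw_i^2$. Such a step either does nothing or multiplies $1-p_k$ by at most $1-1/(2n)$. If the latter happens infinitely often then $\p^{(t)}\to\e_k$, and otherwise the whole path has finite length. In both cases the limit is an MLE because $\Delta_t\to0$.

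(b), (c) Consider the $m+1$ iterations $t,\ldots,t+m$, with total gain $\Pi$. During these each $d_j$ varies by at most $K\sqrt\Pi$. Call $j$ {\it high} if $d_j\geq n-K\sqrt\Pi$ throughout, allowing $K$ to be enlarged a bounded number of times. Any index selected by VDM in this period is high. An index can exit at most once before being selected. So there is an iteration in the period in which all exiting indices are high. Let $\rr$ belong to that iteration. By Lemma~\ref{gain}(b), in each of its exchanges $(j,j')$ either $j$ is high or $d_j\geq d_{j'}-K\sqrt\Pi$. By induction, all indices that precede a high index in a sweep are high.

For (c), an index with $r_j\geq1/m$ is high by (\ref{residual}), and it occurs in both sweeps. Hence the whole support of $\rr$ is high, and (\ref{basic}) gives $\Delta(\rr)\leq K\sqrt{\Pi\Delta(\rr)}$.

For (b), let $t$ be large. Then $r_{j^*}\geq p^\infty_{j^*}/2$, so $j^*$ is high, and so are all $j\leq j^*$ in the support. (Here $K$ also depends on $p^\infty_{j^*}$.) For $j>j^*$ we have $n-d_j\geq\sigma_j/2>0$, so by (\ref{residual}) these indices contribute at most $K\Pi$ to (\ref{basic}).

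In both cases $\Delta_{t+m+1}\leq\Delta(\rr)\leq K\Pi=K(\Delta_t-\Delta_{t+m+1})$, which is geometric convergence.
\end{proof}

\subsection{An Example of Slow Convergence}
The condition in Theorem~\ref{general}(b) cannot be dropped, and the exponent in part (a) cannot be raised.

\begin{proposition}\label{slow}
Let
$$(f_{ij})=\begin{pmatrix}2&0&1&1\\0&2&1&1\\1&1&5/2&2\\1&1&0&1\\1&1&1/2&0\end{pmatrix}.$$
For a nonempty open set of starting values, the cocktail algorithm has $t^2\Delta_t\to(15/16)^2$.
\end{proposition}
\begin{proof}
Put $z=p_1-p_2$, $x=p_3$ and $y=p_4$. Then
$$\eta=(1+z,\ 1-z,\ 1+3x/2+y,\ 1-x,\ 1-x/2-y).$$
These entries sum to 5, so the unique MLE is $x=y=z=0$. Consider the region $0<y<y_0$, $0<x<y^2$, $|z|<y^2$, with $y_0$ small. Whenever $x$ and $z$ are $O(y^2)$,
$$d_1,\,d_2=5+O(y^2),\qquad d_3,\,d_4=5-2y+O(y^2),\qquad\Delta=y^2+O(y^3).$$
We follow one iteration from a point of the region.

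VDM selects index 1 or 2. The denominator in (\ref{step}) is near 2, so $\delta=O(y^2)$. Thus $x$ decreases and $y$ changes by $O(y^3)$. The exchange of $(1,2)$ has $\delta=-z/2$ and makes $z=0$. The exchange of $(2,3)$ has $\delta^*\geq cy>x$. It empties component 3 and leaves $|z|<y^2$. In the exchange of $(3,4)$ we then have
$$w=\left(0,\ 0,\ \frac1{2(1+y)},\ -1,\ \frac1{2(1-y)}\right),$$
so $A_+-A_-=y^2/(1-y^2)$ and $\delta=\frac23y^2+O(y^3)$. Finally, EM multiplies $p_3$ and $p_4$ by $1-2y/5+O(y^2)$. Since $d_1-d_2=-4z/(1-z^2)$, it multiplies $z$ by $3/5+O(y)$. The new values are
$$x'=\tfrac23y^2+O(y^3),\qquad|z'|\leq\tfrac35y^2+O(y^3),\qquad y'=y-\tfrac{16}{15}y^2+O(y^3).$$
The region is therefore invariant, and $1/y'=1/y+16/15+O(y)$. Hence $ty^{(t)}\to15/16$.
\end{proof}

\section{Geometric Convergence for Censored Data}
For univariate censored data, observation $i$ is an interval $\{a(i),\ldots,b(i)\}$ of indices, and $f_{ij}$ is the indicator that it contains $j$. The indices correspond to the distinct observed end points (Yu 2010, Section~4.1). Consequently each $j\in\{1,\ldots,m-1\}$ equals $a(i)-1$ or $b(i)$ for some $i$, and $m\leq2n+1$. We assume nothing else. In particular ties, exact observations and any mixture of left, right and interval censoring are allowed. Write $F_j=p_1+\cdots+p_j$.

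\subsection{An Error Bound for the NPMLE}
The next lemma replaces Hoffman's constant by an absolute one. It also recovers the known uniqueness of $\ph$ (Gentleman and Vandal 2001). The proof adapts the path method for Poincar\'{e} inequalities (Diaconis and Stroock 1991; Sinclair 1992), with a flow supplied by the optimality conditions.

\begin{lemma}\label{growth}
For all $\p\in\Theta$, $\ \sum_j(F_j-\hat F_j)^2\leq8\Delta(\p)$, and hence $\sum_j(p_j-\hat p_j)^2\leq32\Delta(\p)$.
\end{lemma}
\begin{proof}
Form a network on the nodes $0,\ldots,m$. For each $i$ include an arc $a(i)-1\to b(i)$ with flow $1/\hat\eta_i$, and for each $j$ an arc $j-1\to j$ with flow $\sigma_j$. The total flow passing from $\{0,\ldots,j-1\}$ to $\{j,\ldots,m\}$ is $\hat d_j+\sigma_j=n$ for every $j$. So flow is conserved at interior nodes, and it is a sum of flows $\lambda_P>0$ along paths $P$ from 0 to $m$. The observations on one path are disjoint. Thus $\sum_{i\in P}\hat\eta_i\leq1$, while $\sum_{P\ni i}\lambda_P\hat\eta_i=1$.

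Put $x_j=F_j-\hat F_j$, so that $x_0=x_m=0$ and $|x_j|\leq1$, and let $\xi_i=\max\{|x_{a(i)-1}|,|x_{b(i)}|\}$. The maximum of $x_j^2$ on a path is at most half its total variation along the path. Therefore
\begin{align*}
\sum_i\xi_i^2&=\sum_P\lambda_P\sum_{i\in P}\hat\eta_i\xi_i^2\leq\sum_P\lambda_P\max_{j\in P}x_j^2\\
&\leq\frac12\sum_i\frac{|x_{b(i)}^2-x_{a(i)-1}^2|}{\hat\eta_i}+\frac12\sum_j\sigma_j|x_j^2-x_{j-1}^2|\leq\sum_i\xi_i|u_i|+\sum_j\sigma_jp_j.
\end{align*}
The last step uses $x_{b(i)}-x_{a(i)-1}=\hat\eta_iu_i$, and $x_j-x_{j-1}=p_j$ when $\sigma_j>0$. For $0\leq\theta\leq1/2$ and $u>-1$ we have $\theta|u|-\omega(u)\leq-\theta-\log(1-\theta)\leq\theta^2$. With $\theta=\xi_i/2$ this gives $\xi_i|u_i|\leq2\omega(u_i)+\xi_i^2/2$. By (\ref{identity}), $\sum_i\xi_i^2\leq4\Delta(\p)$. Every interior node is an end of some observation arc, so $\sum_jx_j^2\leq2\sum_i\xi_i^2$.
\end{proof}

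\subsection{The Effect of One Sweep}
Fix an iteration of either algorithm with $\Delta_t\leq c_0$, where $c_0$ is a small absolute constant, and write $\pi=\pi_t$. In the exchange of $(j_k,j_{k+1})$, only the observations in
$$V_k=\{i:\ f_{ij_k}\neq f_{ij_{k+1}}\}$$
are affected. As Yu (2010) notes, each $i$ lies in at most two of the sets $V_k$ of a sweep. So $\eta_i$ changes in at most five line steps. Let $v_i$ be the sum of the absolute changes of $\log\eta_i$ in these steps. Lemma~\ref{gain}(a) gives $\sum_iv_i^2\leq C\pi$. With parts (c) and (d) of that lemma, we find that at $\rr$
\begin{equation}\label{atr}
\dmax\leq n+Cn\sqrt\pi,\qquad\eta_i\geq\frac1{\dmax}\geq\frac cn,\qquad\sum_jr_j(d_j-n)^2\leq Cn\pi.
\end{equation}
The relative change of $\eta_i$ in the EM step is $\sum_j(f_{ij}r_j/\eta_i)(d_j/n-1)$. By Jensen's inequality and (\ref{atr}), its square is at most $C\pi$. Hence
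\begin{equation}\label{drift}
\text{each $d_j$ varies by at most $Cn\sqrt\pi$ during the iteration.}
\end{equation}

Call $j$ {\it dominated} if some column is entrywise at least as large as column $j$ and differs from it. VDM never selects a dominated index, so each one leaves the support at most once. An iteration is {\it regular} if no dominated index leaves the support during it. All but at most $m$ iterations are regular.

\begin{lemma}\label{sweep}
Let $S=(j_1,\ldots,j_{q+1})$ be the list of one sweep in a regular iteration with $\Delta_t\leq c_0$, and evaluate all $d_j$ at $\rr$. Put $D_k=\dmax-d_{j_k}$ if $j_k$ exits in this sweep, and $D_k=0$ otherwise. Let $D=\sum_kD_k$ and $M=\sum_{j\notin S}\hat p_j$. Then
\begin{gather}
d_{j_k}\geq n-Cn\sqrt\pi-\sum_{k'\geq k}D_{k'},\qquad1\leq k\leq q+1,\label{lowerd}\\
\Delta(\rr)\leq C\left(n\sqrt\pi+D\right)\left(\sqrt{\Delta(\rr)}+M\right).\label{key}
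\end{gather}
\end{lemma}
\begin{proof}
By symmetry let the sweep be forward. Note that $\rr$ is supported on $S$. Put $g_k=d_{j_k}-d_{j_{k+1}}$ and $\phi_k=\sum_{i\in V_k}1/\eta_i(\rr)$, and let $\gamma_k$ be the gain of the $k$th exchange. At the time of that exchange, $A_++A_-\leq C\phi_k$, and $A_+-A_-$ differs from $g_k$ by at most $C\phi_k\max_{i\in V_k}v_i$. Put $\tau_k=C(\sqrt{\gamma_k}+\max_{i\in V_k}v_i)$, an empty maximum being zero. Lemma~\ref{gain}(b) gives
\begin{equation}\label{rise}
g_k^-\leq\phi_k\tau_k+D_k,\qquad\sum_k\tau_k^2\leq C\pi.
\end{equation}
This limits how fast $d_j$ can increase along the list. To limit its decrease we use the EM step, which forces $d_j$ to be near $n$ at regularly spaced points, including the last one. Let $\theta=1/\dmax$, so that $c/n\leq\theta\leq1$.

{\it The last point.} Let $E$ be the longest terminal part of $S$ whose columns are identical. We claim that $E$ has $\rr$-mass at least $\theta$. This is clear if $E=S$. Otherwise let $j$ precede $E$ in the list. Suppose every observation containing $E$ also contains $j$. Then the first element of $E$ is dominated and is emptied in its exchange with $j$. It is not refilled, since the remaining exchanges are between identical columns. This contradicts regularity. So some observation meets $S$ exactly in $E$, and the claim follows from (\ref{atr}). As $d_j$ is constant on $E$, (\ref{atr}) also yields $|d_{j_{q+1}}-n|\leq Cn\sqrt\pi$.

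{\it Blocks.} Cut $S$ from left to right into blocks, closing a block as soon as its $\rr$-mass reaches $\theta$. Let $\beta_1<\cdots<\beta_R$ be the closing elements, and append any remainder to block $R$. An observation meets $S$ in consecutive elements of total mass at least $\theta$, so it contains a closing element. Assign exchange $k$ to the block that contains $j_{k+1}$. If this is block $\nu$, every observation in $V_k$ contains $\beta_\nu$ or (when $\nu>1$) $\beta_{\nu-1}$. The $\phi_k$ assigned to one block therefore sum to at most $4\dmax$. Let $U_\nu$ be the sum of $\phi_k\tau_k$ over block $\nu$. By (\ref{rise}),
$$\sum_\nu U_\nu^2\leq Cn^2\pi.$$
In block $\nu$ choose an {\it anchor} $o_\nu$ that minimizes $|d_j-n|$, and put $o_{R+1}=j_{q+1}$. Let $y_\nu=|d_{o_\nu}-n|$ and $y_0=\dmax-n$. Each block has mass at least $\theta$, so (\ref{atr}) and the bound for the last point give
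$$\sum_{\nu=0}^{R+1}y_\nu^2\leq Cn^2\pi.$$

Passing from $j_k$ to the first anchor at or after it, and using (\ref{rise}), we obtain (\ref{lowerd}). Next put $o_0=j_1$ and $U_0=U_{R+1}=0$. Summing over the exchanges between $o_\nu$ and $o_{\nu+1}$,
$$\sum|g_k|=d_{o_\nu}-d_{o_{\nu+1}}+2\sum g_k^-\leq y_\nu+y_{\nu+1}+2U_\nu+2U_{\nu+1}+2\sum D_k.$$
Squaring and adding over $\nu=0,\ldots,R$ gives $(\sum_kg_k^2)^{1/2}\leq C(n\sqrt\pi+D)$.

{\it Summation by parts.} Let $\tilde d_j=d_{j'}$, where $j'$ is the first element of $S$ that is at least $j$, or $j'=j_{q+1}$ if there is none. With $F$ computed at $\rr$, (\ref{concave}) gives
\begin{align*}
\Delta(\rr)&\leq\sum_j\tilde d_j(\hat p_j-r_j)+\sum_{j\notin S}(d_j-\tilde d_j)\hat p_j\\
&=\sum_{k=1}^qg_k(\hat F_{j_k}-F_{j_k})+\sum_{j\notin S}(d_j-\tilde d_j)\hat p_j.
\end{align*}
Bound the first sum by Cauchy--Schwarz and Lemma~\ref{growth}, and the second by (\ref{atr}) and (\ref{lowerd}). This proves (\ref{key}).
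\end{proof}

\subsection{Bounds on the Number of Iterations}
Let $s$ be the number of atoms of the NPMLE. Let $N$ be the number of indices with $\hat p_j=0$ and $\hat d_j=n$. The data are {\it nondegenerate} if $N=0$.

\begin{theorem}\label{upper}
There are absolute constants $C$ and $c$ such that the following hold for all univariate censored data, all $\p^{(0)}\in\Theta$, and $0<\epsilon\leq1/2$.
\begin{description}
\item[(a)] The cocktail algorithm has $\Delta_t\leq\epsilon$ whenever
$$t\geq\Delta_0+Cmn^2\{\log(1/\epsilon)+s\log(2s)\}.$$
\item[(b)] The cocktail algorithm has $\ \limsup_t\Delta_t^{1/t}\leq\exp[-c/\{(N+1)n^2\}]$.
\item[(c)] The two-way algorithm has $\Delta_t\leq\epsilon$ whenever
$$t\geq\Delta_0+Cn^2\{\log(1/\epsilon)+s\log(2s)\}.$$
\end{description}
\end{theorem}
\begin{proof}
By (\ref{early}), $\Delta_t\leq c_0$ after $\Delta_0+Cn^2$ iterations. For $\Lambda=c_0,c_0/2,c_0/4,\ldots$, let {\it phase} $\Lambda$ consist of the iterations with $\Lambda/2<\Delta_{t+1}\leq\Delta_t\leq\Lambda$, and let $T$ be their number. Apart from these, at most one iteration is needed to pass from level $\Lambda$ to level $\Lambda/2$. Put
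$$s_\Lambda=\#\{j:\ \sqrt\Lambda/s<\hat p_j\leq\sqrt{32\Lambda}\}.$$
Each atom is counted in at most $1+\log_2(32s^2)$ phases, so
\begin{equation}\label{sumS}
\sum_\Lambda s_\Lambda\leq Cs\log(2s).
\end{equation}

Consider a sweep in a regular iteration of phase $\Lambda$. Since $\rr$ vanishes off $S$, Lemma~\ref{growth} gives $\sum_{j\notin S}\hat p_j^2\leq32\Lambda$. Hence $M\leq\sqrt\Lambda+\sqrt{32s_\Lambda\Lambda}$. As $\Lambda/2<\Delta(\rr)\leq\Lambda$, (\ref{key}) implies
\begin{equation}\label{dichotomy}
n\sqrt{\pi_t}+D\geq c_1\rho,\qquad\rho=\sqrt{\Lambda/(1+s_\Lambda)},
\end{equation}
with $c_1$ absolute. Call an iteration {\it slow} if it is regular and $n\sqrt{\pi_t}<c_2\rho$, where $c_2$ is a sufficiently small multiple of $c_1$. The gains in the phase sum to at most $\Lambda$. So the number $Z$ of its iterations that are not slow satisfies
$$Z\leq m+n^2(1+s_\Lambda)/c_2^2\leq Cn^2(1+s_\Lambda).$$
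By (\ref{dichotomy}), every sweep of a slow iteration has $D\geq c_1\rho/2$, and so contains an exit. On the other hand, each exit removes a support point and each iteration adds at most one. The phase therefore contains at most $m+T$ exits.

(c) A slow two-way iteration has at least two exits. Thus $2(T-Z)\leq m+T$, and $T\leq Cn^2(1+s_\Lambda)$. Sum over the phases with $\Lambda>\epsilon$ and use (\ref{sumS}).

(a) Let $Y$ slow iterations have two or more exits. Then $T-Z+Y\leq m+T$, so $Y\leq m+Z$. Call the other slow iterations {\it simple}, and let $j(t)$ be the one index that exits in a simple iteration $t$. We claim that
\begin{equation}\label{left}
j(t+1)<j(t)\quad\text{if iterations $t$ and $t+1$ are both simple.}
\end{equation}
Indeed, at $\rr^{(t+1)}$ we have $d_{j(t+1)}=\dmax-D\leq n+Cc_2\rho-c_1\rho/2$. By (\ref{drift}), at both $\p^{(t+1)}$ and $\rr^{(t)}$ we have $d_{j(t+1)}\leq n-c_1\rho/4$, provided $c_2$ is small. So $j(t+1)$ is not the VDM index of iteration $t+1$, and it must belong to the support of $\p^{(t+1)}$. It is therefore in the list of iteration $t$, and differs from $j(t)$. By (\ref{lowerd}), all elements of that list beyond $j(t)$ have $d_j\geq n-Cc_2\rho>n-c_1\rho/4$ at $\rr^{(t)}$. This proves (\ref{left}).

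The simple iterations form at most $Z+Y+1$ runs of consecutive iterations, and by (\ref{left}) each run has length at most $m$. Hence
$$T\leq(m+1)(Z+Y+1)\leq Cmn^2(1+s_\Lambda).$$
Summing over phases proves (a).

(b) For small $\Lambda$ we have $s_\Lambda=0$. By Lemma~\ref{growth}, all points visited converge to $\ph$, so an index with $\hat p_j>0$ exits only finitely often. So does an index with $\hat d_j<n$, because VDM selects it only finitely often. In late phases only the other $N$ indices can exit, and each run in (\ref{left}) has length at most $N$. The error is then halved every $C(N+1)n^2$ iterations.
\end{proof}

The uniform start has $\Delta_0\leq n\log m$, and $s\leq m\leq2n+1$. This gives the bounds in the abstract. By Lemma~\ref{growth} the error $\max_j|F_j-\hat F_j|$ decays geometrically as well. By Lemma~\ref{gain}(c), the usual stopping rule $\dmax-n\leq\epsilon$ is met within the same number of iterations, with $\log(n/\epsilon)$ in place of $\log(1/\epsilon)$. Conventional EM has no such guarantee. For the observations $\{1\},\{1,2\},\{2,3\},\{3\}$ and the uniform start, it gives $p_2^{(t)}=1/(t+3)$ and $\Delta_t\sim2/t^2$.

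\subsection{A Matching Lower Bound}
\begin{theorem}\label{lower}
There are absolute constants $C$ and $c$ such that, for arbitrarily large $n$, some nondegenerate censored data set and some starting value with $\Delta_0>0$ give
$$\Delta_t\geq c\,\Delta_0\exp(-Ct/n^2),\qquad t\geq0,$$
for both algorithms.
\end{theorem}
\begin{proof}
Let $m\geq6$ be even, and let $\alpha=Lm$, where the integer $L$ is chosen below. Take $\alpha$ copies of each of $\{1\}$, $\{1,2\}$, $\{m-1,m\}$ and $\{m\}$, and one copy of $\{j,j+1\}$ for $2\leq j\leq m-2$. Then $n=4\alpha+m-3=2W+1$, where $W=2\alpha+m/2-2$. The likelihood is a product of two multinomial likelihoods, one in the odd-numbered and one in the even-numbered $F_j$. Their maximizers are
$$\hat F_{2k+1}=\frac{\alpha+k}{W+1},\qquad\hat F_{2k+2}=\frac{\alpha+k}{W}\qquad(\text{subscripts between $1$ and $m-1$}).$$
These values interlace strictly. So they form the NPMLE, all $\hat p_j$ are positive, and $N=0$. Put
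$$y_t=\frac{\sqrt n}{m}\sum_{j=2}^{m-1}\left|p_j^{(t)}-\hat p_j\right|.$$
Start from $\hat F$ with $\hat F_2,\hat F_4,\ldots,\hat F_{m-2}$ all increased by the same sufficiently small amount. Appendix~A shows that, for a constant $C_1\geq1$ independent of $L$ and $m$,
\begin{equation}\label{three}
\Delta_0\leq C_1y_0^2,\qquad|y_{t+1}-y_t|\leq C_1\sqrt{\frac{\pi_t}{mn}},\qquad\Delta_t\leq C_1(y_t^2+m^2\pi_t).
\end{equation}
Let $T=\lfloor mn/(80C_1^3)\rfloor$. Since $n\geq4Lm$, we can fix $L$ so that $T\geq8C_1m^2$ for all $m$. Then also $T\geq cn^2$.

Suppose $\Delta_t\leq20C_1y_t^2$. By (\ref{three}) and Cauchy--Schwarz, for $t\leq t'\leq t+T$,
$$|y_{t'}-y_t|\leq C_1\sqrt{T\Delta_t/(mn)}\leq y_t/2.$$
One of the iterations $t,\ldots,t+T-1$ has gain at most $\Delta_t/T$. Applying the last inequality of (\ref{three}) to it gives
$$\Delta_{t+T}\leq C_1\left(\tfrac94+\tfrac52\right)y_t^2\leq20C_1y_{t+T}^2.$$
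By induction $y_{kT}\geq2^{-k}y_0$ for all $k$. Lemma~\ref{growth} gives $y_t^2\leq32(n/m)\Delta_t\leq160L\Delta_t$. Hence $\Delta_{kT}\geq4^{-k}\Delta_0/(160LC_1)$, and the result follows since $\Delta_t$ is nonincreasing.
\end{proof}

\section{Discussion}
The worst-case behavior of the cocktail algorithm depends on the structure of the mixture. For arbitrary components the exact order of the error is $t^{-2}$. For univariate censored data the last support point cannot both have negligible mass and survive a sweep, unless it duplicates its neighbor, and convergence is geometric. The asymptotic number of iterations per digit has worst-case order exactly $n^2$ for the original algorithm on nondegenerate data, and for the two-way algorithm on all data. The backward sweep keeps the cost of an iteration at $O(n)$.

We have not closed every gap. For the original algorithm on degenerate data, the worst-case number of iterations per digit is only shown to lie between the orders $n^2$ and $n^3$. We do not know whether the term $s\log(2s)$ in Theorem~\ref{upper} is necessary. Our bounds concern these two algorithms, and are not claims about the complexity of computing the NPMLE by other means, such as interior point methods. They are also worst-case bounds, and the iteration counts that Yu (2010) reports for simulated doubly censored data are far smaller. An analysis under a sampling model would be of interest, as would an analogue of Lemma~\ref{growth} for bivariate censoring.

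\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix A: Estimates for the Lower Bound}
We prove (\ref{three}). Constants here do not depend on $L$ or $m$. Call the four repeated observations {\it long} and the others {\it short}, and call the indices $2,\ldots,m-1$ {\it inner}. Long observations have $\hat\eta_i\geq1/3$, and short ones have $\hat\eta_i\in\{1/W,1/(W+1)\}$. The inner indices have total $\ph$-mass at most $m/n$, and $n/5\leq\alpha\leq n/4$. Write $z(\p)=\sum_{j=2}^{m-1}|p_j-\hat p_j|$ and $x_j=F_j-\hat F_j$.

By Lemma~\ref{growth}, we can take the initial shift $\delta_0$ so small that $\Delta_0\leq c_0$ and every point of $\{\Delta\leq\Delta_0\}$ has $\hat p_j/2\leq p_j\leq2\hat p_j$ for all $j$. Then no exchange is truncated. At the start $z=(m-2)\delta_0$, and $u_i\neq0$ only for long observations. So (\ref{identity}) gives $\Delta_0\leq Cn\delta_0^2\leq Cy_0^2$.

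{\it Movement in one iteration.} We show that the inner coordinates move by a total of at most
\begin{equation}\label{move}
C\sqrt{m\pi}/n,\qquad\pi=\pi_t,
\end{equation}
in $\ell_1$ norm, summed over all steps. This gives the second inequality of (\ref{three}).

Every exchange, and every VDM step toward an inner index, has $|w_i|\geq cn$ for some short observation. By Lemma~\ref{gain}(a), $|\delta|\leq C\sqrt\gamma/n$. There are at most $2m$ such steps, so Cauchy--Schwarz gives (\ref{move}) for them. A VDM step toward $1$ or $m$ has $w_i=-1$ for at least $2\alpha$ observations, so $\delta\leq C\sqrt{\pi/n}$. It moves inner mass at most $C\delta m/n$, which is within (\ref{move}). By (\ref{atr}), the EM step moves the inner coordinates by
$$\sum_{j=2}^{m-1}r_j|d_j-n|/n\leq C\sqrt{m/n}\,\sqrt{n\pi}/n=C\sqrt{m\pi}/n.$$

{\it The error in terms of $z$.} We now work at $\rr$. After merging copies, the observation arcs of Lemma~\ref{growth} form two paths from $0$ to $m$, one through the odd and one through the even interior nodes. The sum of $1/\eta_i$ over the copies of an arc is $W'/(1+u_i)$, where $W'=W+1$ on the odd path and $W'=W$ on the even path. The exchange of $(k,k+1)$ involves exactly the two arcs that meet at node $k$. It is not truncated, so the argument for (\ref{rise}) gives $|g_k|\leq\phi_k\tau_k$. The values of $u$ on these two arcs therefore differ by at most $C\tau_k$. Along each path $\sum\hat\eta_iu_i=0$, so $u$ takes both signs or vanishes. Hence
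$$\max_i|u_i|\leq C\sum_k\tau_k\leq C\sqrt{m\pi}.$$
The short observations thus contribute at most $Cm^2\pi$ to (\ref{identity}).

Along a short arc $x$ changes by $\hat\eta_iu_i$. So $x_j$ varies by at most $\zeta=C(m/n)\sqrt{m\pi}$ over the odd interior nodes, and likewise over the even ones. For each inner $j$ we get $|r_j-\hat p_j|=|x_j-x_{j-1}|\geq|x_2-x_1|-2\zeta$. Hence
$$|x_2-x_1|\leq\frac{z(\rr)}{m-2}+2\zeta.$$
Moreover,
$$n-d_1=\frac{\alpha x_1}{F_1\hat F_1}+\frac{\alpha x_2}{F_2\hat F_2}.$$
Both coefficients are at least $n/5$, and $|n-d_1|\leq C\sqrt{n\pi}$ by (\ref{atr}), because $r_1\geq1/6$. It follows that $|x_1|\leq|x_2-x_1|+C\sqrt{\pi/n}$, and so
$$\max_j|x_j|\leq C\left\{z(\rr)/m+\zeta+\sqrt{\pi/n}\right\}.$$
The long observations contribute at most $Cn\max_jx_j^2$ to (\ref{identity}), and all $\sigma_j$ are zero. Since $n\zeta^2\leq Cm^2\pi$, we conclude that
$$\Delta(\rr)\leq C\{nz(\rr)^2/m^2+m^2\pi\}.$$
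Finally, $\Delta_t\leq\Delta(\rr)+\pi$, and $z(\rr)\leq z(\p^{(t)})+C\sqrt{m\pi}/n$ by (\ref{move}). This gives the third inequality of (\ref{three}).

\section*{References}
\begin{description}
\item B\"{o}hning, D., Schlattmann, P., and Dietz, E. (1996). Interval censored data: a note on the nonparametric maximum likelihood estimator of the distribution function. {\it Biometrika} 83, 462--466.
\item Csisz\'{a}r, I., and Tusn\'{a}dy, G. (1984). Information geometry and alternating minimization procedures. {\it Statistics \& Decisions}, Supplement 1, 205--237.
\item Diaconis, P., and Stroock, D. (1991). Geometric bounds for eigenvalues of Markov chains. {\it Ann. Appl. Probab.} 1, 36--61.
\item Fedorov, V. V. (1972). {\it Theory of Optimal Experiments}. Academic Press.
\item Gentleman, R., and Vandal, A. C. (2001). Computational algorithms for censored-data problems using intersection graphs. {\it J. Comput. Graph. Statist.} 10, 403--421.
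\item Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. {\it J. Res. Nat. Bur. Standards} 49, 263--265.
\item Jongbloed, G. (1998). The iterative convex minorant algorithm for nonparametric estimation. {\it J. Comput. Graph. Statist.} 7, 310--321.
\item Lacoste-Julien, S., and Jaggi, M. (2015). On the global linear convergence of Frank--Wolfe optimization variants. {\it Advances in Neural Information Processing Systems} 28.
\item Lee, J., and Yun, S. (2026). Linear convergence and cycle complexity of safeguarded almost cyclic two-coordinate descent under quadratic growth. arXiv:2612.43460.
\item Lindsay, B. G. (1983). The geometry of mixture likelihoods: a general theory. {\it Ann. Statist.} 11, 86--94.
\item Luo, Z.-Q., and Tseng, P. (1993). Error bounds and convergence analysis of feasible descent methods: a general approach. {\it Ann. Oper. Res.} 46, 157--178.
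\item Sinclair, A. (1992). Improved bounds for mixing rates of Markov chains and multicommodity flow. {\it Combin. Probab. Comput.} 1, 351--370.
\item Turnbull, B. W. (1976). The empirical distribution function with arbitrarily grouped, censored and truncated data. {\it J. Roy. Statist. Soc. B} 38, 290--295.
\item Wellner, J. A., and Zhan, Y. (1997). A hybrid algorithm for computation of the nonparametric maximum likelihood estimator from censored data. {\it J. Amer. Statist. Assoc.} 92, 945--959.
\item Yu, Y. (2010). Improved EM for mixture proportions with applications to nonparametric ML estimation for censored data. arXiv:1002.3640.
\item Zhao, R. (2022). The generalized multiplicative gradient method for a class of convex optimization problems over symmetric cones. arXiv:2207.13198.
\item Zhao, R. (2023). New analysis of an away-step Frank--Wolfe method for minimizing logarithmically-homogeneous barriers. arXiv:2305.17808.
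\item Zhao, R., and Freund, R. M. (2023). Analysis of the Frank--Wolfe method for convex composite optimization involving a logarithmically-homogeneous barrier. {\it Math. Program.} 199, 123--163.
\end{description}

\end{document}
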